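# Optimal Parameters of the USSOR Method for Three-Block Least Squares Systems and $p$-Cyclic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented system of a least squares problem, possibly rank deficient and with weights of both signs, has a three-block cyclic form. We find the best convergence factor of the unsymmetric successive overrelaxation (USSOR) method for this form over all real pairs of parameters. The result holds for consistently ordered block $p$-cyclic matrices, $p\ge3$, such that the $p$-th power of the Jacobi matrix is not nilpotent and has real eigenvalues less than $1$. If eigenvalues of both signs occur, the optimal pairs are explicit up to one scalar equation. Optimal USSOR is then at least as fast as SOR with any cyclic repartitioning, and can be faster by an order of magnitude. Its asymptotic rate is within a sharp factor $3$ of the Chebyshev rate. If only one sign occurs, as in ordinary least squares, the infimum equals the optimal two-block SOR factor and is not attained.

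*Mathematics Subject Classification.* 65F10, 65F20.

*Keywords.* USSOR method, Optimal parameters, Least squares problems, $p$-cyclic matrices, Rank deficient.

## 1. Introduction

Let $B\in\mathbb R^{m\times n}$ have rank $r$, $0<r<m$, and consider the problem

$$\min_y\ (q-By)^TW(q-By),\qquad B=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},\quad W=\begin{pmatrix}I_r&0\\0&S\end{pmatrix},\tag{1}$$

where $B_{11}\in\mathbb R^{r\times r}$ is nonsingular and $S$ is symmetric. The choice $S=I$ gives ordinary least squares, and a diagonal $S$ with entries $\pm1$ gives indefinite least squares. Put $P=B_{21}B_{11}^{-1}$, so that $B_{22}=PB_{12}$, and assume that $I+P^TSP$ is positive definite.

The minimizers are characterized by $\delta=q-By$ and $B^TW\delta=0$. For $S=I$ this is the saddle point system

$$\begin{pmatrix}I&B\\-B^T&0\end{pmatrix}\begin{pmatrix}\delta\\y\end{pmatrix}=\begin{pmatrix}q\\0\end{pmatrix}.\tag{2}$$

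Partitioning $y,\delta,q$ conformally with $B$ gives a four-block system instead. Its last block row is a multiple of the third, and $y_2$ may be prescribed arbitrarily. What remains is

$$\begin{pmatrix}B_{11}&0&I\\B_{21}&I&0\\0&B_{21}^TS&B_{11}^T\end{pmatrix}\begin{pmatrix}y_1\\\delta_2\\\delta_1\end{pmatrix}=\begin{pmatrix}q_1-B_{12}y_2\\q_2-B_{22}y_2\\0\end{pmatrix}.\tag{3}$$

For $S=I$, SOR on (3) goes back to Chen [1]. It converges for some parameter only if $\|P\|_2^2<27$ [10], and merging two blocks makes it faster [8]. Miller and Neumann [9] treated SOR in the rank deficient case. USSOR was applied to rank deficient problems in [15] and to indefinite problems in [14].

Xu and Zhang [17] write down both (2) and the four-block system, and optimize USSOR on (2). Their optimal pairs, such as $(-62.93,\,0.9918)$, lie far outside the usual range. This suggests a question about the other form: *if all real pairs are allowed, how fast can USSOR be on (3), and is the three-block partition still a disadvantage?*

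The matrix in (3) is 3-cyclic. For $p$-cyclic matrices with real spectrum of the $p$-th Jacobi power, the SOR theory is well developed. Varga [16] found the optimum for nonnegative spectra, and Eiermann, Niethammer and Ruttan [3] for spectra of both signs. The best repartitioning is determined in [3, 4, 11]. For USSOR, the eigenvalue relation is due to Saridakis [12] and Li and Varga [7], and bounds on convergence domains are given in [12, 13]. The case of equal parameters is studied in [6]. We know of no earlier determination of the optimal pair for $p\ge3$.

We determine it for consistently ordered matrices with real spectrum. Let $[-a,b]$, $b<1$, be the smallest interval containing $0$ and the eigenvalues of the $p$-th Jacobi power.

- For (3) with $S=I$ and $P\ne0$, the infimum of the convergence factor is $(\sqrt{1+a}-1)/(\sqrt{1+a}+1)$, and no pair attains it.
- If $a,b>0$, an optimal pair exists, and refining the cyclic partition strictly improves the optimum.
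- If $a>e^{-2}$ is fixed and $b\to1$, the optimal USSOR rate has order $\sqrt{1-b}$. Every cyclically repartitioned SOR method has rate $O(1-b)$.

As in [3], the optimum is found by asking which real values a rational function omits outside a disc. The new step is Lemma 3.3, a sharp inequality that covers the whole parameter plane.

Section 2 describes the method and reduces the problem to polynomial stability. Section 3 gives the optimal parameters and the comparisons. Section 4 contains examples.

## 2. The USSOR method

Let $A=D(I-L-U)$ be a real $p\times p$ block matrix, with $D$ block diagonal and nonsingular. We take $A$ in consistently ordered $p$-cyclic form. That is, the only possibly nonzero block of $U$ is $J_1$, in position $(1,p)$, and those of $L$ are $J_i$, in positions $(i,i-1)$ for $2\le i\le p$.

The nonzero eigenvalues of $(L+U)^p$ are those of $C=J_p\cdots J_1$. Throughout, the spectrum $\sigma(C)$ is assumed real, and

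$$a=\max\{0,-\min\sigma(C)\},\qquad b=\max\{0,\max\sigma(C)\},\qquad a+b>0 .$$

For (3) we have $p=3$ and $C=-P^TSP$. The definiteness assumption in Section 1 says exactly that $b<1$.

One USSOR step for $Aw=D\hat q$ is

$$\begin{aligned}w'&=(1-\omega_1)w+\omega_1(Lw'+Uw+\hat q),\\ w''&=(1-\omega_2)w'+\omega_2(Lw'+Uw''+\hat q),\end{aligned}$$

with $\omega_1,\omega_2\in\mathbb R$. SOR is the case $\omega_2=0$. If $Lw'$ and $Uw''$ are stored [2], a step applies each $J_i$ once, as an SOR step does. Put

$$k=p-2,\qquad\beta=(1-\omega_1)(1-\omega_2),\qquad\tau=1-\beta .$$

The iteration matrix is

$$H=I-\tau(I-\omega_2U)^{-1}(I-\omega_1L)^{-1}(I-L-U),$$

and we denote its spectral radius by $\nu=\nu(\omega_1,\omega_2)$. The first lemma is the relation of [7, 12] in the form we need.

**Lemma 2.1.** *Let $p\ge2$ and*

$$f_\mu(\lambda)=(\lambda-\beta)^p-\mu\tau^2\lambda\,\bigl(\tau+\omega_1(\lambda-1)\bigr)^k .$$

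*Then $\nu$ is the largest modulus of a zero of the polynomials $f_\mu$, $\mu\in\sigma(C)\cup\{0\}$.*

*Proof.* Put $d=\lambda-\beta$ and $e_i=\tau+\omega_i(\lambda-1)$. The equation $Hw=\lambda w$ reads

$$dw=e_1Lw+e_2Uw-(\lambda-1)\omega_1\omega_2LUw .$$

Let $d\ne0$. Since $e_1e_2-d(\lambda-1)\omega_1\omega_2=\tau^2\lambda$, the block rows are equivalent to

$$dw_1=e_2J_1w_p,\qquad d^2w_2=\tau^2\lambda J_2J_1w_p,\qquad dw_i=e_1J_iw_{i-1}\quad(3\le i\le p).$$

They have a nonzero solution exactly when $d^pI-\tau^2\lambda e_1^kC$ is singular. Finally, $\det H=\beta^N$, where $N$ is the order of $A$. Hence $\nu\ge|\beta|$, and $\beta$ is the only zero of $f_0$. □

Call a real polynomial *stable* if it has no zero with $\operatorname{Re}z>0$. Factorization shows that a stable $R$ with $R(1)>0$ has nonnegative coefficients. It also shows that $|R(-1)|\le R(1)$, with equality only if all zeros lie on the imaginary axis.

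For real affine functions $\ell,h$, write

$$R_x(z)=\ell(z)^p-x(1-z^2)h(z)^k .$$

With $\tilde\ell(z)=z\ell(1/z)$ and $\tilde h(z)=zh(1/z)$, we have

$$z^pR_x(1/z)=\tilde\ell(z)^p+x(1-z^2)\tilde h(z)^k.\tag{4}$$

This reversal preserves stability.

**Lemma 2.2.** *Let $\tau\neq0$, $0<\rho<1$ and $\zeta=(1-\rho)/(1+\rho)$. Put*

$$\ell(z)=\frac{(\rho-\beta)+(\rho+\beta)z}{\tau(1-\zeta)},\qquad h(z)=\frac{\omega_1\rho(1+z)+(\tau-\omega_1)(1-z)}{\tau(1-\zeta)},$$

*so that $\ell(\zeta)=h(\zeta)=1$.*

*(1) $\nu\le\rho$ if and only if $R_{\mu/(1-\zeta^2)}$ is stable for every $\mu\in\sigma(C)\cup\{0\}$.*

*(2) If $p\ge3$ and $\nu\le\rho$, then both coefficients of $\ell$ are positive.*

*Proof.* (1) The map $\lambda=\rho(1+z)/(1-z)$ takes $\{\operatorname{Re}z>0,\ z\ne1\}$ onto $\{|\lambda|>\rho\}$. Moreover,

$$(1-z)^pf_\mu(\lambda)=\tau^p(1-\zeta)^pR_{\mu/(1-\zeta^2)}(z),$$

and $R_x(1)=\ell(1)^p\ne0$. Now apply Lemma 2.1.

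(2) Since $|\beta|\le\nu\le\rho$, the coefficients are nonnegative. As $a+b>0$, some $R_x$ with $x\ne0$ is stable.

Suppose that $\beta=-\rho$, so that $\ell\equiv1$. Then $R_x(1)=R_x(-1)=1$. Hence all zeros of $R_x$ are imaginary and $R_x$ is even. Thus $h$ is constant or a multiple of $z$. The second alternative gives $R_x(0)=R_x(1)$, which is impossible for a nonconstant polynomial with nonnegative coefficients. So $h=\ell$. This means $\omega_1=1$, whence $\beta=0$, a contradiction.

If $\beta=\rho$, the same argument applied to (4) again gives $h=\ell$. □

## 3. Optimal parameters of the USSOR method

For $p\ge3$, put $\kappa=p/k$ and $c_p=\kappa^{p-1}$, and define

$$\phi_t(s)=\frac{(1+t^{k/2}s)^p}{(1+t^{p/2}s)^k}\quad(t>0),\qquad g_p(s)=\phi_\kappa(s).$$

Also put $g_2(s)=(1+s)^2$. Note that $\phi_{1/\kappa}(s)=s^2g_p(1/s)$ and

$$g_3(s)=1+s^2+\frac{8s^2}{1+3\sqrt3\,s}.\tag{5}$$

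Let $\Gamma_p$ be the symmetric function on $[0,\infty)^2$ given by

$$\Gamma_p(\xi,\eta)=\xi^2g_p(\eta/\xi)\quad(0\le\eta\le\xi,\ \xi>0),\qquad\Gamma_p(0,0)=0 .$$

The main theorem rests on three lemmas, in all of which $p\ge3$.

**Lemma 3.1.** *(1) For $s>0$,*

$$1+s^2<g_{p+1}(s)<g_p(s)<g_2(s),\qquad g_p(s)<1+c_ps^2 .$$

*Moreover, $g_p(s)=1+c_ps^2+O(s^3)$ as $s\to0$, and $c_p$ decreases from $c_3=9$ to $e^2$.*

*(2) $\Gamma_p$ is continuous and strictly increasing in each variable. Also $\Gamma_p(1,s)\le g_p(s)$, with equality exactly for $s\le1$.*

*Proof.* Let $u=\kappa^{k/2}$ and $v=\kappa^{p/2}$. Then $pu=kv$, $uv=c_p$ and $u^p=v^k$, so

$$\frac{g_p'(s)}{g_p(s)}=\frac{2c_ps}{(1+us)(1+vs)}.\tag{6}$$

This gives the expansion at $0$. The right side is less than $2c_ps/(1+c_ps^2)$, which gives the bound $1+c_ps^2$. The assertion on $c_p$ follows from $\log c_p=2(p-1)\operatorname{artanh}\frac1{p-1}$.

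Each of $1+s^2$, $g_p$ and $g_2$ equals $1$ at $0$ and is asymptotic to $s^2$ at infinity. Each has a logarithmic derivative $2s/(s^2+d_1s+d_0)$, with $d_0=1$, $1/c_p$ and $0$, respectively. The logarithm of the ratio of two such functions vanishes at $0$ and at infinity, and its derivative has the sign of an affine function. Hence the function with the smaller $d_0$ is the larger one on $(0,\infty)$. This proves (1).

By (6), $0<sg_p'/g_p<2$, which gives the monotonicity of $\Gamma_p$. The function $\Delta(s)=\log g_p(s)-\log(s^2g_p(1/s))$ vanishes at $0$, $1$ and $\infty$, and

$$\Delta'(s)=\frac{2uvs}{(1+us)(1+vs)}-\frac{2(s+u+v)}{(s+u)(s+v)} .$$

The numerator of $\Delta'$ has degree at most two and is negative at $0$. By Rolle's theorem, $\Delta$ has no further zero and is negative on $(0,1)$. Since $\Delta(1/s)=-\Delta(s)$, it is positive on $(1,\infty)$. This proves (2). □

For $u>0$ and real $v$, put

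$$N_x(z)=(1+uz)^p-x(1-z^2)(1+vz)^k,\qquad G(z)=\frac{(1+uz)^p}{(1+vz)^k},\qquad F(z)=\frac{G(z)}{1-z^2}.$$

The argument of $F(iy)$ is $\theta(y)=p\arctan uy-k\arctan vy$.

**Lemma 3.2.** *(1) If $1/\kappa\le v/u\le\kappa$, then $N_x$ is stable for $-u^p/v^k\le x\le1$.*

*(2) Suppose that either $v/u>\kappa$ and $\theta_0=0$, or $v\le0$ and $\theta_0=\pi$. Then $\theta(y)=\theta_0$ has exactly one positive solution $y_0$, and $N_x$ is not stable if $x/F(iy_0)>1$.*

*Proof.* The derivative $\theta'(y)$ has the sign of $(pu-kv)+uv(pv-ku)y^2$.

(1) Here $\theta$ increases strictly from $0$ to $\pi$. So $F(iy)$ is not real for $y\ne0$, while $F(0)=1$. Thus, for $x$ in the open interval, $N_x$ has degree $p$ and no zero on the imaginary axis. Since $N_0$ is stable, all these polynomials are stable. The endpoints follow by passing to the limit.

(2) If $v/u>\kappa$, then $\theta$ first decreases and then increases to $\pi$. If $v\le0$, it increases to a limit greater than $\pi$. In both cases $y_0$ is unique, $\theta'(y_0)>0$ and $\theta(\infty)\ne\theta_0$.

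Let $\Omega$ be the open first quadrant, and let $\Phi=\log F$ be the branch on $\Omega$ with $\Phi(0)=0$. It extends continuously to $\overline\Omega$ except at the poles of $F$, which are positive reals. Since $\operatorname{Re}\Phi'(iy_0)=\theta'(y_0)>0$, local inversion shows that $\Phi(iy_0)+\varepsilon\in\Phi(\Omega)$ for small $\varepsilon>0$.

Suppose that $N_x$ is stable and $\varepsilon_1=\log(x/F(iy_0))>0$. Then $\Phi(iy_0)+\varepsilon_1\notin\Phi(\Omega)$. Since $\Phi(\Omega)$ is open, there is a least $\varepsilon_*\in(0,\varepsilon_1]$ with $\Phi(iy_0)+\varepsilon_*\notin\Phi(\Omega)$. Choose $z_j\in\Omega$ with $\Phi(z_j)\to\Phi(iy_0)+\varepsilon_*$.

The sequence $z_j$ is bounded. Indeed, as $z\to\infty$, we have $\operatorname{Re}\Phi\to\infty$ if $v=0$, and $\operatorname{Im}\Phi\to\theta(\infty)\neq\theta_0$ otherwise. So it has a limit point $z_*\in\partial\Omega$, which is not a pole, and $\Phi(z_*)=\Phi(iy_0)+\varepsilon_*$. If $z_*=iy$ with $y>0$, then $y=y_0$ and $\varepsilon_*=0$, which is false. Hence $z_*\ge0$ and

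$$0<F(z_*)/x\le1 .$$

If $z_*=0$, then $\theta_0=0$ and $F'(0)=pu-kv<0$. We may then replace $z_*$ by a small positive number and keep these inequalities. Between $z_*$ and the nearest positive pole, $F/x$ is continuous, nonzero and unbounded. It therefore takes the value $1$, and $N_x$ has a positive zero, a contradiction. □

**Lemma 3.3.** *Let $\ell,h$ be real affine functions, with both coefficients of $\ell$ positive. Let $\zeta>0$, $h(\zeta)>0$ and $X,Y\ge0$. If $R_X$ and $R_{-Y}$ are stable, then*

$$\Gamma_p(\sqrt X,\zeta\sqrt Y)\le\ell(\zeta)^p/h(\zeta)^k.\tag{7}$$

*If equality holds, then $XY>0$, and $\ell$ and $h$ are positive multiples of*

$$1+t^{k/2}\sqrt{Y/X}\,z\qquad\text{and}\qquad1+t^{p/2}\sqrt{Y/X}\,z,$$

*where either $t=\kappa$ and $\zeta^2Y\le X$, or $t=1/\kappa$ and $\zeta^2Y\ge X$.*

*Proof.* The statement is invariant under positive scaling of $\ell$ and $h$, with $X,Y$ scaled accordingly. By (4), it is also invariant under

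$$(\ell,h,X,Y,\zeta)\mapsto(\tilde\ell,\tilde h,Y,X,1/\zeta),$$

which divides both sides of (7) by $\zeta^2$ and interchanges the two equality cases.

One coefficient of $h$ is positive, so we may take $\ell=1+uz$ and $h=1+vz$. Reversing again if necessary, we may assume that $t=v/u\ge1$ or $v\le0$. Now $R_x=N_x$, and the right side of (7) is $G(\zeta)$.

The constant coefficient of $N_X$ gives $X\le1$. If $v>0$, the coefficient of $z^p$ in $N_{-Y}$ gives

$$Y\le Y_0:=u^2t^{-k},\qquad\text{and we have}\qquad G(\zeta)=\phi_t(\zeta\sqrt{Y_0}).$$

With $\chi=t^{k/2}s$, differentiation yields

$$t\,\partial_t\log\phi_t(s)=-\frac{pk(t-1)\chi}{2(1+\chi)(1+t\chi)},\qquad 2-s\,\partial_s\log\phi_t(s)=\frac{2+(pt-k)\chi}{(1+\chi)(1+t\chi)}.\tag{8}$$

*Case 1: $1\le t\le\kappa$.* Put $s=\zeta\sqrt{Y_0}$. By Lemma 3.1 and (8),

$$\Gamma_p(\sqrt X,\zeta\sqrt Y)\le\Gamma_p(1,s)\le\phi_\kappa(s)\le\phi_t(s)=G(\zeta).$$

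Equality requires $X=1$, $Y=Y_0$, $s\le1$ and $t=\kappa$. This is the first equality case. In the remaining two cases we show that (7) is strict.

*Case 2: $t>\kappa$.* Since $\theta(y_0)=0$, we can write $uy_0=\tan k\psi$ and $vy_0=\tan p\psi$, with $0<\psi<\pi/(2p)$. Then

$$t=t(\psi):=\frac{\tan p\psi}{\tan k\psi},\qquad G(iy_0)=M(\psi):=\frac{(\cos p\psi)^k}{(\cos k\psi)^p}.$$

Lemma 3.2 gives $X\le F(iy_0)<M$. With $s=\zeta\sqrt{Y_0/M}$, it follows that

$$\Gamma_p(\sqrt X,\zeta\sqrt Y)<M\,g_p(s),\qquad G(\zeta)=\phi_t(s\sqrt M).$$

Now fix $s$, let $\psi$ vary in $(0,\pi/(2p))$, and put

$$E(\psi)=\phi_{t(\psi)}\bigl(s\sqrt{M(\psi)}\bigr)/M(\psi).$$

Since $E(0+)=g_p(s)$, it suffices to prove that $E$ increases. With $T=\tan k\psi$,

$$(\log M)'=-pk(t-1)T,\qquad(\log t)'=(pt-k)T-\frac{kt-p}{tT}.$$

Using (8) with $\chi=t^{k/2}s\sqrt M$, we obtain

$$(\log E)'=\frac{pk(t-1)}{2(1+\chi)(1+t\chi)}\left[2T+\frac{(kt-p)\chi}{tT}\right].$$

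Since $\tan x/x$ increases, $t(\psi)>p/k$ on the whole interval. Hence $(\log E)'>0$.

*Case 3: $v\le0$.* Here $|v|\zeta<1$, because $h(\zeta)>0$. Write $uy_0=\tan\alpha$ and $|v|y_0=\tan\alpha'$, with $\alpha,\alpha'\in[0,\pi/2)$. Then $p\alpha+k\alpha'=\pi$ and $\alpha\le\pi/p$. Lemma 3.2 gives

$$Y\le|F(iy_0)|\le y_0^{-2}(\cos\alpha)^{-p}.$$

Put $\Sigma=pu+k|v|$. From $\tan\alpha'\ge\alpha'$ and the concavity of the sine,

$$\Sigma y_0\cos\alpha\ge p\sin\alpha+(\pi-p\alpha)\cos\alpha\ge p\sin\frac\pi p\ge\frac{3\sqrt3}2 .$$

We also have $\cos^k(\pi/p)\ge1/2$. For $p=3$ this is an equality. For $p\ge4$, the monotonicity of $-x^{-2}\log\cos x$ gives $\cos(\pi/p)\ge2^{-8/p^2}$, and $8k\le p^2$. Combining these bounds, we get $Y\le8\Sigma^2/27$.

Bernoulli's inequality gives $G(\zeta)^{1/p}\ge1+\Sigma\zeta/p$. Hence, with $s=\zeta\sqrt Y$,

$$G(\zeta)>1+\Sigma\zeta+\tfrac13\Sigma^2\zeta^2\ge1+\sqrt{27/8}\;s+s^2 .$$

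By (5), $g_3(s)\le1+\frac8{3\sqrt3}s+s^2$, and $\frac8{3\sqrt3}<\sqrt{27/8}$. Therefore

$$G(\zeta)>g_3(s)\ge g_p(s)\ge\Gamma_p(\sqrt X,\zeta\sqrt Y).\qquad\square$$

For $b<1$ and $p\ge2$, let $\zeta_p$ be the unique solution in $(0,1)$ of

$$\Gamma_p(\sqrt b,\zeta\sqrt a)=1-\zeta^2,\qquad\text{and put}\qquad\rho_p=\frac{1-\zeta_p}{1+\zeta_p}.\tag{9}$$

**Theorem 3.4.** *Let $A$ be consistently ordered and $p$-cyclic as in Section 2, with $p\ge3$, $\sigma(C)$ real and $a+b>0$. If $b\ge1$, then $\nu\ge1$ for every real pair. If $b<1$, then*

$$\inf_{\omega_1,\omega_2\in\mathbb R}\nu(\omega_1,\omega_2)=\rho_p,$$

*and the following statements hold.*

*(1) If $ab>0$, the infimum is attained exactly at*

$$\omega_{1opt}=\frac{1-\beta}{1-\gamma},\qquad\omega_{2opt}=\frac{\gamma(1-\beta)}{\gamma-\beta},\tag{10}$$

*where*

$$\beta=\rho_p\,\frac{t^{k/2}\sqrt a-\sqrt b}{t^{k/2}\sqrt a+\sqrt b},\qquad\gamma=\rho_p\,\frac{t^{p/2}\sqrt a-\sqrt b}{t^{p/2}\sqrt a+\sqrt b}.$$

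*Here $t=\kappa$ if $1/b-1/a<g_p(1)$, and $t=1/\kappa$ if $1/b-1/a>g_p(1)$. In the case of equality, both values of $t$ give optimal pairs.*

*(2) If $ab=0$, then $\zeta_p=\sqrt{(1-b)/(1+a)}$. The infimum is not attained, and every minimizing sequence of pairs is unbounded.*

*Proof.* Suppose that $\nu\le\rho$ with $0<\rho<1$; then $\tau>0$. Apply Lemmas 2.2 and 3.3 with $X=b/(1-\zeta^2)$ and $Y=a/(1-\zeta^2)$. They give

$$\Gamma_p(\sqrt b,\zeta\sqrt a)\le1-\zeta^2 .$$

Hence $b<1$ and $\zeta\le\zeta_p$, that is, $\rho\ge\rho_p$.

If $\nu=\rho_p$, equality holds in (7). So $ab>0$, and $\ell,h$ are proportional to $1+uz$, $1+vz$, where

$$u=t^{k/2}\sqrt{a/b},\qquad v=t^{p/2}\sqrt{a/b}.$$

Here $t=\kappa$ and $\zeta_p^2\le b/a$, or $t=1/\kappa$ and $\zeta_p^2\ge b/a$. Evaluating the increasing function $\Gamma_p(\sqrt b,\zeta\sqrt a)+\zeta^2$ at $\zeta=\sqrt{b/a}$ turns this into the stated rule for $t$.

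The zeros of $\ell$ and $h$ correspond to the zeros of $\lambda-\beta$ and $\tau+\omega_1(\lambda-1)$. The latter are therefore

$$\beta=\rho_p\frac{u-1}{u+1},\qquad\gamma=\rho_p\frac{v-1}{v+1}.$$

This gives $\omega_1=\tau/(1-\gamma)$, and $\omega_1\ne1$ because $u\ne v$. The equation $(1-\omega_1)(1-\omega_2)=\beta$ then gives (10).

Conversely, let $ab>0$ and take the pair (10), with $\rho=\rho_p$ in Lemma 2.2. Then $\ell,h$ are as above, and the choice of $t$ gives

$$b\,G(\zeta_p)=b\,\phi_t(\zeta_p\sqrt{a/b})=\Gamma_p(\sqrt b,\zeta_p\sqrt a)=1-\zeta_p^2 .$$

Thus $R_{\mu/(1-\zeta_p^2)}$ is a positive multiple of $N_{\mu/b}$. Since $u^p/v^k=a/b$, Lemma 3.2(1) shows that it is stable for every $\mu\in[-a,b]$. Hence $\nu\le\rho_p$, which proves (1).

The last argument uses only the inclusion $\sigma(C)\subseteq[-a,b]$. If $ab=0$, replace the vanishing one of $a,b$ by $\varepsilon>0$ and let $\varepsilon\to0$. The solution of (9) is continuous in $(a,b)$, so the infimum is again $\rho_p$. We have seen that it is not attained. As $\nu$ is continuous, no minimizing sequence is bounded. The value of $\zeta_p$ follows from $\Gamma_p(\xi,0)=\xi^2$. □

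For ordinary least squares, this answers the question of Section 1.

**Corollary 3.5.** *Let $S=I$ and $P\ne0$. The convergence factors of USSOR on (3), over all real pairs, have the infimum*

$$\frac{\sqrt{1+\|P\|_2^2}-1}{\sqrt{1+\|P\|_2^2}+1},$$

*which is not attained. It is approached along pairs with $\omega_1\to1$ and $\omega_2\to-\infty$.*

*Proof.* Here $a=\|P\|_2^2$ and $b=0$. Use (10) with $b=\varepsilon\to0$. For small $\varepsilon$ we have $t=1/3$ and $\gamma<\beta$, and both $\beta$ and $\gamma$ tend to the infimum. □

**Remark 3.6.** This infimum is the optimal two-block SOR factor of [8]. To compare it with [17], let $B_1=(B_{11}\ \ B_{12})$ and use the Schur complement approximation $Q=B_1^TB_1$ in (2). Then $Q^\dagger B^TB=B_1^\dagger(I+P^TP)B_1$, and [17, Theorem 3.7] gives the factor

$$\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},$$

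where $\mu_{\min},\mu_{\max}$ are the extreme eigenvalues of $I+P^TP$. So that method has a strictly smaller factor than every USSOR method on (3). The gap can be made arbitrarily small exactly when $\operatorname{rank}P<r$, for instance when $m<2r$.

We now compare methods when both signs occur. Merging consecutive blocks into $j$ groups, $2\le j\le p$, gives a $j$-cyclic matrix of the form in Section 2. Substitution within each group shows that the new product has the same nonzero eigenvalues as $C$, so $a$ and $b$ do not change. We call this a *cyclic repartitioning*.

Chebyshev iteration [5] for $I-C$ on $[1-b,1+a]$ also applies each $J_i$ once per step. Its factor is

$$\rho_{Ch}=\frac{\sqrt{1+a}-\sqrt{1-b}}{\sqrt{1+a}+\sqrt{1-b}} .$$

**Theorem 3.7.** *In the setting of Theorem 3.4, let $a>0$ and $0<b<1$.*

*(1) $\rho_{Ch}<\rho_{p+1}<\rho_p<\rho_2$.*

*(2) The asymptotic rates satisfy*

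$$1<\frac{\log\rho_{Ch}}{\log\rho_p}<\sqrt{\frac{b+c_pa}{b+a}}<\sqrt{c_p}\le3 .$$

*The constant $\sqrt{c_p}$ is best possible. For fixed $a$ and $b\to1$,*

$$1-\rho_p\sim2\sqrt{\frac{1-b}{1+c_pa}} .$$

*(3) Let $\nu_{SOR}$ be the spectral radius of SOR with any real parameter and any cyclic repartitioning into $j$ blocks, $2\le j\le p$. Then $\nu_{SOR}\ge\rho_p$. The inequality is strict unless $j=p$ and $a/b=\kappa^{\pm p}$. If $a>e^{-2}$, then*

$$1-\nu_{SOR}\le\frac{2\log(1/b)}{2+\log a}.$$

*Proof.* (1) The factor $\rho_{Ch}$ arises from (9) when $\Gamma_p(\xi,\eta)$ is replaced by $\xi^2+\eta^2$. Now use Lemma 3.1(1).

(2) Write $\rho_p=e^{-2\vartheta}$ and $\rho_{Ch}=e^{-2\vartheta'}$, so that $\zeta_p=\tanh\vartheta$. Lemma 3.1 gives $1-\zeta_p^2<b+c_pa\zeta_p^2$. Hence

$$(b+a)\sinh^2\vartheta'=1-b<(b+c_pa)\sinh^2\vartheta .$$

With $K=\sqrt{(b+c_pa)/(b+a)}>1$, we get $\sinh\vartheta'<K\sinh\vartheta\le\sinh K\vartheta$. Thus $\vartheta'<K\vartheta$.

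As $b\to1$, we have $\zeta_p\to0$ by (1), and (9) becomes

$$1-b=(1+c_pa)\zeta_p^2+O(\zeta_p^3).$$

This gives the asymptotic formula, and $\vartheta'/\vartheta\to\sqrt{(1+c_pa)/(1+a)}$. Letting $a\to\infty$ proves sharpness.

(3) Suppose that $\nu_{SOR}\le\rho<1$. Apply Lemma 2.2(1) with $j$ blocks and $\omega_2=0$. Then $h=(1+z)/(1+\zeta)$ and $\ell=\ell_0+\ell_1z$, with $\ell_0,\ell_1\ge0$.

Put $Z=(1-\zeta)(1+\zeta)^{j-1}$. The extreme coefficients of the stable polynomials give $\ell_0^j\ge b/Z$ and $\ell_1^j\ge a/Z$. Since $\ell(\zeta)=1$, we obtain the following form of the SOR bound (compare [3]):

$$b^{1/j}+\zeta a^{1/j}\le Z^{1/j}.\tag{11}$$

For $j=2$ this says that $\rho\ge\rho_2$. For $j\ge3$, Theorem 3.4 gives $\rho\ge\rho_j$. By (1), $\nu_{SOR}\ge\rho_p$, and equality requires $j=p$ and $\omega_{2opt}=0$. Then $\gamma=0$, so $a/b=t^{-p}$.

Finally, $Z^{1/j}\le1+\zeta(j-2)/j$ by the arithmetic–geometric mean inequality, and $x^{1/j}\ge1+(\log x)/j$ for $x>0$. So (11) gives $\zeta(2+\log a)\le\log(1/b)$. The last claim follows from $1-\rho\le2\zeta$. □

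## 4. Numerical examples

The values below are evaluations of the formulas of Section 3, not measured iteration counts.

**Example 4.1.** In (1), take $B_{11}=I_2$, $B_{21}=\operatorname{diag}(\sqrt{3b},\sqrt b)$ and $S=\operatorname{diag}(1,-1)$. Then $C=\operatorname{diag}(-3b,b)$. For $2-\sqrt3<\rho<1$, Theorem 3.4 gives $\rho_3=\rho$ when

$$b=\frac{\rho(5-4\rho)}{(2-\rho)^3},\qquad\text{with}\qquad\omega_{1opt}=\frac{5(2-\rho)}{2(5-4\rho)},\quad\omega_{2opt}=\frac{4(2-\rho)}3 .$$

For $\rho=0.8$ we have $b=5/6$, and the attained factor can be checked directly:

$$f_{5/6}=(\lambda-0.8)^2(\lambda-0.1),\qquad f_{-5/2}=(\lambda+0.8)(\lambda^2-0.5\lambda-0.08).$$

In Table 1, the SOR columns are the lower bounds given by (11). In the last row, SOR asymptotically needs more than 24 times as many steps as USSOR.

*Table 1: Convergence factors for Example 4.1.*

| $b$ | $\omega_{1opt}$ | $\omega_{2opt}$ | USSOR | 2-block SOR | 3-block SOR | Chebyshev |
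|---|---|---|---|---|---|---|
| 0.83333 | 5/3 | 8/5 | 0.8 | 0.8972 | 0.8936 | 0.6417 |
| 0.94666 | 55/28 | 22/15 | 0.9 | 0.9686 | 0.9673 | 0.7891 |
| 0.99932 | 505/208 | 101/75 | 0.99 | 0.9996 | 0.9996 | 0.9742 |

**Example 4.2.** Let $S=I$ and $\|P\|_2^2=135/2$. Three-block SOR fails to converge for every parameter [10]. Formula (10), applied to the enlarged interval $[-135/2,\,5/162]$, gives $(\omega_1,\omega_2)=(5/7,-8/5)$ and $\nu=0.8$. The unattained infimum is approximately $0.7844$, so moderate parameters already come close to it.

**Example 4.3.** For $p=3$ the ordering of the blocks does not affect the optimum. Every ordering is a cyclic shift of the given one or of its reverse, and reversal only interchanges the roles of $\omega_1$ and $\omega_2$. For $p=4$, however, an inconsistent ordering can beat $\rho_4$, so the ordering hypothesis in Theorem 3.4 cannot be dropped.

Interchange the last two blocks. The elimination in Lemma 2.1 now gives $f_\mu=(\lambda-\beta)^4-\mu\tau^2\lambda e_1e_2$. Take $\rho=37/55$, so that $\zeta=9/46$, and put

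$$u=\tfrac23,\qquad v_{1,2}=(2\pm\sqrt3)u,\qquad\gamma_i=\rho\,\frac{v_i-1}{v_i+1},\qquad\omega_i=\frac{1-\gamma_1\gamma_2}{1-\gamma_i}.$$

Then $\beta=\gamma_1\gamma_2=\rho(u-1)/(u+1)$. Let

$$\hat G(z)=\frac{(1+uz)^4}{1+4uz+u^2z^2},\qquad b=\frac{1-\zeta^2}{\hat G(\zeta)},\qquad a=u^2b,\qquad C=\operatorname{diag}(-a,b).$$

The substitution of Lemma 2.2 turns $f_\mu$ into a multiple of

$$(1+uz)^4-(\mu/b)(1-z^2)(1+4uz+u^2z^2).$$

For $\mu=-a$ this is a quadratic with positive coefficients, and for $\mu=b$ it is $z^2$ times such a quadratic. Hence $\nu\le\rho$. On the other hand,

$$g_4(u\zeta)=1.091\ldots>1.061\ldots=\hat G(\zeta).$$

Thus $\Gamma_4(\sqrt b,\zeta\sqrt a)>1-\zeta^2$, and so $\rho<\rho_4$.
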